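# Multiclass classification with bandit feedback under any concave log-likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** We study online multiclass classification in which the learner is told only whether its prediction was correct. Instances are chosen by an adaptive adversary, and labels follow a parametric model. Crammer and Gentile (2013) obtained $\sqrt T$ regret against the Bayes classifier, efficiently, when the label probabilities are linear in the parameter. We show that it is enough for the log-likelihood of the full label to be concave, even though the log-likelihood of the observed bit then need not be. For every such Lipschitz model with $D$ parameters and $K$ labels, a polynomial-time algorithm with oracle access to the model has zero-one regret $\tilde O(D^{3/2}\sqrt{KT})$. No differentiability, curvature or lower bound on the probabilities is required, and the norm of the parameter enters only logarithmically. The class contains multinomial probit, all random utility models with log-concave noise, sparsemax, and ordinal and hierarchical models. The dependence on $K$ and $T$ is optimal up to logarithms. The proof rests on a structural fact: log-concave functions that sum to one are affine up to an error of second order in the Hellinger distance.

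**Keywords** Online learning · Bandit feedback · Log-concavity · Upper confidence bound · Regret

## 1 Introduction

A help desk forwards each incoming request to one of $K$ teams. The team either accepts the request or sends it back, and in the second case nobody says where it should have gone. The desk would like to do nearly as well as if it knew the probability that each team is the right one.

Kakade et al. (2008) studied this problem for linear classifiers and proved a $T^{2/3}$ regret bound relative to the hinge loss. Crammer and Gentile (2013) showed that a probabilistic label model gives more. Their algorithm Confidit has regret of order $\sqrt T\log T$, measured in mistakes against the Bayes classifier. However, the label probabilities must be linear in the instance, so the adversary may only present instances whose scores form a probability vector. For other label distributions their bound contains a term $\sqrt{TQ_T}$, where $Q_T$ is the cumulative error of the linear approximation. For a fixed nonlinear model, $Q_T$ typically grows linearly and the bound is vacuous.

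The standard multiclass models are nonlinear. What most of them share is a concave log-likelihood, which makes them tractable when labels are observed. Bandit feedback destroys this property. The parameters under which a label is likely form a convex set, and a rejected prediction points to the complement of that set. Indeed, it is NP-hard to find a linear classifier consistent with given bandit feedback (Beygelzimer et al. 2019). We ask whether concavity under full information is nevertheless enough for efficient $\sqrt T$ regret, and prove that it is.

**Related work** Efficient $\sqrt T$ bounds for adversarial labels were given by Hazan and Kale (2011), Beygelzimer et al. (2017), Foster et al. (2018) and van der Hoeven (2020). They charge the comparator a surrogate loss. With noisy labels this can exceed the Bayes error by an amount linear in $T$, so these bounds do not control our regret.

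If running time is ignored, Exp4 (Auer et al. 2002) on a cover of the parameter space has regret $\tilde O(\sqrt{DKT})$. SquareCB (Foster and Rakhlin 2020) reaches this rate given an online regression oracle, but the regression problem here is nonconvex. Erez et al. (2024, 2026) determine the regret and the sample complexity for finite classes.

Generalized linear bandits (Filippi et al. 2010) and the multilabel model of Gentile and Orabona (2014) require the probability of each action to depend on its own score alone. This fails when labels compete for probability mass. Multinomial logistic bandits (Amani and Thrampoulidis 2021) observe the whole outcome. A recent preprint (arXiv:2612.30104) fits a softmax output layer to one-bit feedback in graph classification. Liu and Wang (2023) combine uniform exploration with confidence bounds on a linearized model, as we do, but assume smoothness, local strong convexity and a regression oracle.

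For the class considered here, the best polynomial-time guarantee we know of is the $T^{2/3}$ rate obtained by exploring at random and otherwise predicting greedily.

**Our results** We give one algorithm for all Lipschitz label models with a concave log-likelihood, with regret $\tilde O(D^{3/2}\sqrt{KT})$ against an adaptive adversary (Theorem 1). It builds features, round by round, in which the model is linear with cumulative error $Q_T$ of order $\sqrt T$. We prove a lower bound of $\Omega(\sqrt{DKT})$ for the class, valid even under a constant margin (Theorem 2). Thus the rate is optimal in $K$ and $T$, and a factor $D$ remains open. When the log-likelihood has bounded gradients, a second-order version needs no sampling and has regret linear in $D$ (Theorem 3).

## 2 Multiclass bandit learning with log-concave label models

Let $K\ge2$ and let $\Theta$ be the Euclidean unit ball of $\mathbb R^D$. A *label model* assigns a probability vector $f(x,\theta)\in\mathbb R^K$ to each instance $x$ and each $\theta\in\Theta$. We assume that, for a known $G\ge1$ and every $x$:

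**(A1)** Each $f_i(x,\cdot)$ is log-concave on $\Theta$. It may vanish.

**(A2)** $\|f(x,\theta)-f(x,\theta')\|_1\le G\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.

A parameter ball of radius $B$ is handled by rescaling, which multiplies $G$ by $B$.

An unknown $u\in\Theta$ is fixed. On round $t$ the adversary chooses $x_t$, knowing $u$ and the entire past. The learner outputs $\hat y_t$. Independently of this choice, the label $y_t$ is drawn from $P_t=f(x_t,u)$, and the learner sees only $M_t=\mathbf 1\{y_t\ne\hat y_t\}$. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_iP_{t,i}-P_{t,\hat y_t}\Big).$$

Averaging each term over the learner's current randomization, as Crammer and Gentile do, changes $R_T$ by $O(\sqrt{T\log(2/\delta)})$ with probability $1-\delta$, by Azuma's inequality.

The learner accesses the model through an oracle. Given $(x,\theta,i)$, the oracle returns $f_i(x,\theta)$. If this value is positive, it also returns a supergradient of $\log f_i(x,\cdot)$. Otherwise it returns a hyperplane weakly separating $\theta$ from $\{f_i(x,\cdot)>0\}$. Running times count oracle calls and operations on real numbers.

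In the following examples the score vector $z$ is affine in $\theta$. The usual choice is $z_i=\mathbf u_i^\top\mathbf x$ with $\mathbf x$ in the unit ball of $\mathbb R^d$, so that $D=dK$.

*Projected linear models.* For $p\ge1$ let $f_i=(z_i-\tau(z))_+^p$, where $\tau(z)$ makes the sum one. The epigraph of $\tau$ is the convex set $\{(z,\tau):\sum_i(z_i-\tau)_+^p\le1\}$. Hence $z_i-\tau(z)$ is concave and (A1) holds. Since $\tau$ is 1-Lipschitz in the maximum norm, so does (A2). These are the entmax links (Peters et al. 2019).

For $p=1$ we get sparsemax (Martins and Astudillo 2016), the Euclidean projection of $z$ onto the simplex. With $z_i=(\alpha+\mathbf u_i^\top\mathbf x)/(1+\alpha)$, it agrees with the model of Crammer and Gentile on the instances they allow, and it is defined on all others. Data that are linearly separable with a margin form its noise-free case.

*Random utility models.* Let $y=\arg\max_i(z_i+\varepsilon_i)$, where the vector $\varepsilon$ has a log-concave density. Then $f_i$ is the measure of a translated convex cone, so it is log-concave (Prékopa 1973). The differences $\varepsilon_i-\varepsilon_j$ have bounded densities, which gives (A2). Gaussian noise gives multinomial probit, and Gumbel noise gives softmax. Uniform and exponential noise are also allowed.

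*Ordinal and hierarchical models.* The same argument applies when $y$ records which of $K$ given intervals contains a scalar $z+\varepsilon$. The class is also closed under generating a label by a sequence of choices down a tree, because products of log-concave functions are log-concave.

We write $H(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ for the squared Hellinger distance. It is convex in each argument, $\sqrt H$ is a metric, and $H(p,q)\le\|p-q\|_1$. We put $\|v\|_A=\sqrt{v^\top Av}$. All constants in $O(\cdot)$ are absolute.

## 3 The new bandit algorithm

Fix the horizon $T$ and $\delta\in(0,1)$, and set

$$\ell=8\log\frac{4DGKT}{\delta},\qquad \rho=\frac{\delta}{4GKT^2}.$$

The algorithm, shown in Fig. 1, has two parts. The first occasionally guesses a uniformly random label. Such a guess succeeds with probability $1/K$ whatever $y_t$ is, so the successful guesses are ordinary labeled examples. They define a log-concave posterior. The second part fits an affine function to the model under this posterior, and runs an upper confidence algorithm with the slopes as features.

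---

**Parameters:** exploration rate $\gamma\in(0,1]$, error budget $\bar Q$.

**Initialization:** $E=\emptyset$, $A_0=I$, $w_0=0$, $\eta=\sqrt{D\ell/T}$, $\beta=\sqrt{D\ell}+\eta\bar Q$.

For $t=1,\dots,T$:

1. Get $x_t$. Let $\pi_t$ have density on $\Theta$ proportional to $F_t(\theta)=\prod_{s\in E}\sqrt{f_{y_s}(x_s,\theta)}$. Let $\nu_t$ be the law of $(1-\rho)\theta+\rho\theta'$, where $\theta\sim\pi_t$ and $\theta'$ is independent and uniform on $\Theta$.
2. For each $i$, compute the affine least-squares fit $L_{t,i}(\theta)=o_{t,i}+\phi_{t,i}^\top\theta$ of $f_i(x_t,\cdot)$ under $\nu_t$, to the accuracy (3) below.
3. With probability $\gamma$, *explore*. Output a uniform label, add $t$ to $E$ if $M_t=0$, and keep $A_t=A_{t-1}$, $w_t=w_{t-1}$.
4. Otherwise output
$$\hat y_t=\arg\max_i\big(L_{t,i}(w_{t-1})+\beta\|\phi_{t,i}\|_{A_{t-1}^{-1}}\big).$$
With $\phi_t=\phi_{t,\hat y_t}$, $s_t=\|\phi_t\|_{A_{t-1}^{-1}}$ and $\omega_t=\min\{1,\eta/s_t\}$, update
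$$A_t=A_{t-1}+\omega_t\phi_t\phi_t^\top,\qquad w_t=A_t^{-1}\big(A_{t-1}w_{t-1}+\omega_t(1-M_t-o_{t,\hat y_t})\phi_t\big).$$

**Fig. 1** The algorithm Linearized Confidit

---

Consider the dependence on $T$ alone. With $\gamma\approx T^{-1/2}$, the posterior predicts $P_t$ with typical error $T^{-1/4}$, which is too coarse to act on. We will show that the approximation error

$$q_t=\|P_t-L_t(u)\|_1$$

is of the order of the *square* of this error. Hence $Q_T=\sum_tq_t$ is of order $\sqrt T$. The weights $\omega_t$ make the regret of Step 4 linear in the bound on $Q_T$.

The components have precedents. The square-root posterior is due to Walker and Hjort (2001); see also Zhang (2006). Foster et al. (2018) use log-concave sampling for logistic regression. Regression under a posterior is used in nonlinear filtering (García-Fernández et al. 2015). The weights are those of He et al. (2022) for corrupted linear bandits. The new element is the second-order bound on $q_t$ under (A1) alone.

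### 3.1 Computing the linearization

The law $\nu_t$ is log-concave, being a convolution of log-concave laws. Let $m_t$ and $\Sigma_t$ be its mean and covariance. The uniform component gives $\Sigma_t\succeq\rho^2I/(D+2)$. The exact least-squares fit is

$$L_t^*(\theta)=\mathbb E_{\tilde\theta\sim\nu_t}\Big[f(x_t,\tilde\theta)\big(1+(\theta-m_t)^\top\Sigma_t^{-1}(\tilde\theta-m_t)\big)\Big].\tag{1}$$

Call round $s$ *typical* if $P_{s,y_s}\ge\delta/(KT)$. All rounds are typical with probability at least $1-\delta$. The ball $\mathcal N=(1-\rho)u+\rho\Theta$ lies in $\Theta$ and within distance $2\rho$ of $u$. By (A2), on a typical round $f_{y_s}(x_s,\theta)\ge(1-\frac1{2T})P_{s,y_s}$ for $\theta\in\mathcal N$. So, if all rounds before $t$ are typical,

$$F_t(\theta)\ge F_t(u)/2\ge e^{-T\ell}\qquad(\theta\in\mathcal N).\tag{2}$$

To sample we use the following result (Grötschel et al. 1988; Dyer et al. 1991). Suppose a convex body in $\mathbb R^n$ has a separation oracle, lies in a known ball of radius $2$, and contains some ball of radius $\rho$. Then it can be sampled uniformly, within total variation $\epsilon$, in time polynomial in $n$, $\log(1/\rho)$ and $1/\epsilon$.

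Take $M=(T+D)\ell+\log(1/\epsilon)$ and $k=\lceil M^2/\epsilon\rceil$. By (A1) and (2), the result applies to

$$\{(\theta,v)\in\Theta\times\mathbb R^k:\ \|v\|\le1+k^{-1}\log F_t(\theta)\}.$$

The $\theta$-marginal of the uniform law on this body is proportional to $(1+k^{-1}\log F_t)_+^k$. This function is at most $F_t$ everywhere, and at least $e^{-\epsilon}F_t$ where $F_t\ge e^{-M}$. By (2), that region has $\pi_t$-mass at least $1-\epsilon$. Thus the marginal is within $2\epsilon$ of $\pi_t$.

Step 2 runs ordinary least squares on independent samples from $\nu_t$. The result does not depend on the affine coordinates, so we analyze it with regressors $(1,\Sigma_t^{-1/2}(\tilde\theta-m_t))$. Their second moment matrix is the identity. Every entry averaged in the normal equations has variance $O(1)$, by the tail bound in (4) below. Chebyshev's inequality now shows that polynomially many samples, with $\epsilon$ polynomially small, give

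$$|L_{t,i}(\theta)-L^*_{t,i}(\theta)|\le\frac{1+\|\theta-m_t\|_{\Sigma_t^{-1}}}{KT}\qquad\text{for all }i\text{ and all }\theta\in\mathbb R^D\tag{3}$$

with probability at least $1-\delta/T$, provided the earlier rounds were typical. We stop the computation at its polynomial time bound and set $L_t=0$ if it has not succeeded.

## 4 Regret analysis

Our main result is the following. Here $C_0$ is the absolute constant of Lemma 5.

**Theorem 1** *Let the label model satisfy (A1) and (A2). Run the algorithm of Fig. 1 with*

$$\gamma=\min\Big\{1,\sqrt{KD^3\ell^5/T}\Big\},\qquad\bar Q=C_0KD^2\ell^4/\gamma.$$

*Its running time is polynomial in $D,K,T,1/\delta$ and $\log G$. For every $u\in\Theta$ and every adaptive adversary, with probability at least $1-5\delta$,*

$$R_T=O\big(\ell^{5/2}D^{3/2}\sqrt{KT}\big).$$

The link function affects the bound only through $\log G$. For $K$ weight vectors in $\mathbb R^d$ the regret is $\tilde O(d^{3/2}K^2\sqrt T)$. On exactly linear data, the bound $\tilde O(dK\sqrt T)$ of Confidit is smaller. Theorem 1 gives the same rate in $T$ for all the models of Sect. 2.

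### 4.1 A lower bound under low noise

In the linear model, a hard margin between the two most likely labels reduces the regret to order $\log^2T$ (Crammer and Gentile 2013, Corollary 1). This does not extend to our class.

**Theorem 2** *Let $K\ge9$, $D\ge3$ and $T\ge64DK$. There are a model satisfying (A1) and (A2) with $G=O(T^4)$, and a distribution of i.i.d. instances, with the following property. For every algorithm, whatever its running time, some $u\in\Theta$ gives*

$$\mathbb E R_T=\Omega\big(\sqrt{DKT}\big).$$

*Under this $u$, on every instance, the probability of the best label exceeds that of any other by at least $1/6$.*

The proof realizes a hidden-label construction, of the kind used for finite classes by Erez et al. (2024), inside a log-concave model.

### 4.2 Bounded gradients

Suppose, in addition to (A1), that each $f_i$ is positive and continuously differentiable, with $\|\nabla_\theta\log f_i\|\le\Gamma/2$ for some $\Gamma\ge1$. We may then take $G=\Gamma$.

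*Tangent Confidit* replaces the posterior by a point $\theta_t$, and takes $L_t$ to be the first-order Taylor expansion of $f(x_t,\cdot)$ at $\theta_t$. It starts from $\theta_1=0$ and $S=\Gamma^2I$. When $t$ is added to $E$, it takes an Online Newton step (Hazan et al. 2007). With $g_t=\nabla\log f_{y_t}(x_t,\theta_t)$ and $\kappa=1/(24\Gamma)$, this step is

$$S\leftarrow S+g_tg_t^\top,\qquad\theta_{t+1}=\arg\min_{\theta\in\Theta}\|\theta-\theta_t-\kappa^{-1}S^{-1}g_t\|_S.$$

On other rounds $\theta_{t+1}=\theta_t$. A round costs $K$ oracle calls and $O(KD^2)$ operations, plus one projection if $t\in E$.

**Theorem 3** *Under these assumptions, take $\gamma=\min\{1,\Gamma D\ell\sqrt{K/T}\}$ and $\bar Q=C_1\Gamma^2KD\ell/\gamma$, for a sufficiently large absolute constant $C_1$. With probability at least $1-3\delta$, Tangent Confidit has*

$$R_T=O\big(\Gamma D\ell\sqrt{KT}\big).$$

## 5 Proofs

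The argument for Theorem 1 has three steps. Lemmas 1–3 show that a log-concave model is affine to second order. Lemmas 4 and 5 bound the cumulative approximation error. Lemma 6 turns that bound into a regret bound.

In the first step, log-concavity bounds each $f_i$ from below, and the identity $\sum_if_i=1$ makes the bounds two-sided. Normalization plays a related role in Pollard's (1997) account of differentiability in quadratic mean.

### 5.1 Log-concave models are affine to second order

In this subsection we fix $x$ and omit it. Only (A1) is used.

**Lemma 1** *For $\theta,\theta'\in\Theta$ and $\lambda\in(0,1)$,*

$$\big\|f((1-\lambda)\theta+\lambda\theta')-(1-\lambda)f(\theta)-\lambda f(\theta')\big\|_1\le2H(f(\theta),f(\theta')).$$

*Proof* We use a known reverse form of Young's inequality: for $a,b\ge0$,

$$(1-\lambda)a+\lambda b-a^{1-\lambda}b^\lambda\le(\sqrt a-\sqrt b)^2.$$

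To see it, add the nonnegative expression obtained from the left side by exchanging $a$ and $b$, and use $a^{1-\lambda}b^\lambda+a^\lambda b^{1-\lambda}\ge2\sqrt{ab}$.

By (A1), coordinate $i$ of the vector in the lemma is therefore at least $-(\sqrt{f_i(\theta)}-\sqrt{f_i(\theta')})^2$. The coordinates sum to zero, so the norm is twice the sum of their negative parts. $\square$

Lemma 1 concerns a single segment. We need one affine function that works in all directions. For this we use standard facts from Lovász and Vempala (2007, Sect. 5). Linear images of log-concave laws are log-concave. A real log-concave variable $X$ with mean 0 and variance 1 has density at most 1, and satisfies $\mathbb P(X\le0)\ge1/e$ and the first inequality in

$$\mathbb P(|X|>s)\le e^{1-s},\qquad\mathbb P(X\le-1/4)\ge1/9.\tag{4}$$

The second follows because $1/e-1/4>1/9$.

**Lemma 2** *Let $\xi$ be a log-concave random vector with mean zero and identity covariance, and let $g:\mathbb R^D\to[0,1]$ be log-concave. Let $p\in[0,1]$ and $h=\mathbb E(\sqrt{g(\xi)}-\sqrt p)^2$. If $\ell\ge8$ and $\|v\|\le1/(2\ell)$, then*

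$$\mathbb E\big[(1+v^\top\xi)g(\xi)\big]-g(v)\le O\big(\ell(h+e^{-\ell/2})\big).$$

*Proof* Write $g$ for $g(\xi)$, and put

$$W=1+v^\top\xi,\qquad S=\mathbb E[Wg],\qquad F=g(v),\qquad h'=h+e^{-\ell/2}.$$

We may assume $S>F$.

*Step 1: replacing $p$ by $F$.* We have $\mathbb EW=1$, $\mathbb EW^2\le1+1/256$ and $\mathbb P(|W-1|>1/2)\le e^{1-\ell}$. Expand $g-p=2\sqrt p(\sqrt g-\sqrt p)+(\sqrt g-\sqrt p)^2$. The Cauchy–Schwarz inequality gives

$$S-p\le3\sqrt{ph}+\tfrac32h+\mathbb E[W\mathbf 1\{W>3/2\}]\le3\sqrt{ph'}+2h'.$$

Hence $\sqrt F\le\sqrt S\le\sqrt p+2\sqrt{h'}$.

The convex set $\{g>F\}$ does not contain $v$. So there is a unit vector $n$ such that $g\le F$ whenever $n^\top(\xi-v)<0$. Since $\|v\|\le1/16$, this event has probability at least $1/9$ by (4). It follows that $(\sqrt p-\sqrt F)_+^2\le9h$. Thus $|\sqrt F-\sqrt p|\le3\sqrt{h'}$, and

$$\mathbb E(\sqrt g-\sqrt F)^2\le16h',\qquad\sqrt S\le\sqrt F+5\sqrt{h'}.\tag{5}$$

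*Step 2: the steep case.* Suppose that $\mathbb P(g\le e^{-1/8}F)\ge1/9$. The first inequality in (5) gives $F=O(h')$. The second then gives $S=O(h')$, which suffices.

This case applies if $v$ is not an interior point of $\{g>0\}$, since $g$ then vanishes on an open halfspace whose boundary contains $v$. Otherwise $\log g$ has a supergradient $a$ at $v$, and

$$g\le Fe^Z,\qquad Z=a^\top(\xi-v).$$

If $\|a\|\ge1$, then $Z\le-1/8$ whenever $a^\top\xi\le-\|a\|/4$, and the steep case applies again.

*Step 3: the flat case.* It remains to treat $F>0$ and $\|a\|<1$. With $r=\sqrt{g/F}$ we claim that

$$r^2-1-Z\le4(r-1)^2(1+|Z|).\tag{6}$$

For $r\ge1/2$, this follows from $Z\ge2\log r$ and $r^2-1-2\log r\le3(r-1)^2$. For $r<1/2$, the left side is at most $|Z|$ and $4(r-1)^2\ge1$.

Since $\xi$ has identity covariance, $\mathbb E[WZ]=a^\top v-a^\top v=0$. Therefore

$$S-F=\mathbb E[W(g-F-FZ)].$$

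On the event $\{|W-1|\le1/2,\ |a^\top\xi|\le\ell\}$, inequality (6) bounds the integrand by $6(\ell+2)(\sqrt g-\sqrt F)^2$. By (5), this event contributes $O(\ell h')$.

The complement has probability at most $2e^{1-\ell}$. The integrand is always at most $|W|(1+|Z|)$, whose second moment is $O(1)$ by (4). By Cauchy–Schwarz, the complement contributes $O(e^{-\ell/2})$. $\square$

**Lemma 3** *Let $\nu$ be a log-concave law on $\Theta$ with mean $m$ and covariance $\Sigma\succ0$, and let $L^*$ be the least-squares fit (1) under $\nu$. For every $u\in\Theta$ and $\ell\ge8$,*

$$\|f(u)-L^*(u)\|_1\le O(\ell^2)\,\big(1+\|u-m\|_{\Sigma^{-1}}\big)\Big(\mathbb E_{\tilde\theta\sim\nu}H(f(\tilde\theta),f(u))+Ke^{-\ell/2}\Big).$$

*Proof* Call the last factor $J$, and put $\Delta=f-L^*$.

Let $\theta\in\Theta$ satisfy $\|\theta-m\|_{\Sigma^{-1}}\le1/(2\ell)$. Extend each $f_i$ by zero outside $\Theta$, and apply Lemma 2 to it in the coordinates $\xi=\Sigma^{-1/2}(\tilde\theta-m)$, with $p=f_i(u)$. Summing over $i$ bounds the sum of the negative parts of $\Delta(\theta)$ by $O(\ell J)$. Both $f(\theta)$ and $L^*(\theta)$ sum to one, so

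$$\|\Delta(\theta)\|_1=O(\ell J).\tag{7}$$

In particular this holds at $m$, where $L^*(m)=\mathbb Ef(\tilde\theta)$ is a probability vector. By the properties of $H$,

$$H(f(m),f(u))\le2\|\Delta(m)\|_1+2H(\mathbb Ef(\tilde\theta),f(u))=O(\ell J).$$

Now take $\lambda=1/(2\ell(1+\|u-m\|_{\Sigma^{-1}}))$ and $\theta=(1-\lambda)m+\lambda u$. Then (7) holds at $\theta$. Since $L^*$ is affine, Lemma 1 gives

$$\lambda\|\Delta(u)\|_1\le\|\Delta(\theta)\|_1+\|\Delta(m)\|_1+2H(f(m),f(u))=O(\ell J).$$

Divide by $\lambda$. $\square$

### 5.2 Analysis of Linearized Confidit

**Lemma 4** *With probability at least $1-2\delta$, all rounds are typical and*

$$\sum_{t=1}^T\mathbb E_{\tilde\theta\sim\nu_t}H(f(x_t,\tilde\theta),P_t)=O(KD\ell/\gamma),\qquad\max_t\|u-m_t\|_{\Sigma_t^{-1}}=O(D\ell).$$

*Proof* Almost surely $F_t(u)>0$. Define

$$Z_t=\int\frac{F_t(\theta)}{F_t(u)}\,d\pi_1(\theta),\qquad h_t=\mathbb E_{\theta\sim\pi_t}H(f(x_t,\theta),P_t).$$

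Then $Z_1=1$, and $Z_t>0$ by continuity. Given the past and $x_t$, round $t$ joins $E$ with label $i$ with probability $\gamma P_{t,i}/K$. Hence the conditional expectation of $Z_{t+1}/Z_t$ is

$$1-\frac\gamma K+\frac\gamma K\,\mathbb E_{\pi_t}\sum_i\sqrt{f_i(x_t,\theta)P_{t,i}}=1-\frac{\gamma h_t}{2K}.$$

So $Z_t\exp(\frac\gamma{2K}\sum_{s<t}h_s)$ is a nonnegative supermartingale. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$. Assume this, and that all rounds are typical.

Put $\Lambda=\log(2/(\delta\rho^D))\le D\ell$. Since $\pi_1(\mathcal N)=\rho^D$, (2) shows that $\mathcal N$ contributes at least $\rho^D/2$ to $Z_t$, for all $t\le T+1$. Consequently

$$\sum_{t=1}^Th_t\le2K\Lambda/\gamma,\qquad\pi_t(\mathcal N)\ge e^{-\Lambda}.$$

Passing from $\pi_t$ to $\nu_t$ moves a sample by at most $2\rho$. By (A2), the expected value of $H$ under $\nu_t$ is then at most $2h_t+4G\rho\le2h_t+1/T$. This proves the first bound.

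For the second, $\nu_t$ gives mass at least $e^{-\Lambda}$ to the points within $4\rho$ of $u$. For a unit vector $n$, the tail bound in (4) therefore forces

$$|n^\top(u-m_t)|\le(\Lambda+1)\|n\|_{\Sigma_t}+4\rho\le\big(\Lambda+1+4\sqrt{D+2}\big)\|n\|_{\Sigma_t}.$$

Divide by $\|n\|_{\Sigma_t}$ and maximize over $n$. $\square$

**Lemma 5** *There is an absolute constant $C_0$ such that, with probability at least $1-3\delta$,*

$$Q_T\le C_0KD^2\ell^4/\gamma,\qquad\log\big(1+T\max_{t,i}\|\phi_{t,i}\|^2\big)\le\ell.$$

*Proof* With this probability the conclusions of Lemma 4 hold, and (3) holds on all rounds. Apply Lemma 3 on each round, and note that $Ke^{-\ell/2}\le1/T$. This gives

$$\sum_t\|P_t-L_t^*(u)\|_1=O(\ell^2)\cdot O(D\ell)\cdot O(KD\ell/\gamma).$$

By (3), replacing $L_t^*$ with $L_t$ adds $O(D\ell)$.

In the coordinates $\xi=\Sigma_t^{-1/2}(\tilde\theta-m_t)$, the slope of $L^*_{t,i}$ is $\mathbb E[f_i\xi]$, of norm at most 1. By (3), the slope of $L_{t,i}$ has norm at most 2. Thus $\|\phi_{t,i}\|\le2\sqrt{D+2}/\rho$, and the second claim follows from the definitions of $\rho$ and $\ell$. $\square$

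The next lemma follows He et al. (2022). We include the proof for completeness.

**Lemma 6** *Run Steps 3 and 4 with any affine maps $L_t$ chosen before $y_t$ is drawn. Outside an event of probability $2\delta$, if $Q_T\le\bar Q$ and $\log(1+T\max_{t,i}\|\phi_{t,i}\|^2)\le\ell$, then*

$$R_T\le2\gamma T+O\big(D\ell(\sqrt T+\bar Q)\big).$$

*Proof* By a Chernoff bound, with probability $1-\delta$ at most $2\gamma T+\log(1/\delta)$ rounds explore. Each costs at most 1. The sums below run over the other rounds.

The assumption on the features gives $\log\det A_T\le D\ell$. Since $\det A_t=(1+\omega_ts_t^2)\det A_{t-1}$,

$$\sum_t\min\{1,\omega_ts_t^2\}\le2D\ell.\tag{8}$$

Write $1-M_t-o_{t,\hat y_t}=\phi_t^\top u+c_t+\zeta_t$, where $\zeta_t=1-M_t-P_{t,\hat y_t}$ and $|c_t|\le q_t$. Then

$$A_t(w_t-u)=-u+\sum_{j\le t}\omega_jc_j\phi_j+\sum_{j\le t}\omega_j\zeta_j\phi_j.$$

We bound the three terms in the norm $\|\cdot\|_{A_t^{-1}}$. The first is at most 1. The second is at most $\sum_j\omega_js_jq_j\le\eta\bar Q$.

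For the third we use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable vectors $X_j$, conditionally $\sigma$-sub-Gaussian noise $\zeta_j'$ and $V_t=I+\sum_{j\le t}X_jX_j^\top$, it states that with probability $1-\delta$, for all $t$,

$$\Big\|\sum_{j\le t}\zeta_j'X_j\Big\|^2_{V_t^{-1}}\le\sigma^2\big(\log\det V_t+2\log(1/\delta)\big).$$

Take $X_j=\sqrt{\omega_j}\phi_j$, $\zeta_j'=\sqrt{\omega_j}\zeta_j$ and $\sigma=1/2$. The third term is then at most $0.6\sqrt{D\ell}$. Since $\ell\ge8$, we get $\|w_t-u\|_{A_t}\le\beta$ for all $t$.

The choice of $\hat y_t$ now gives $L_{t,i}(u)-L_{t,\hat y_t}(u)\le2\beta s_t$ for every $i$. So round $t$ has regret at most $2\beta s_t+q_t$.

By (8), at most $2D\ell$ rounds have $\omega_ts_t^2>1$, and we charge each of them 1. On the rest, $s_t\le\eta+\omega_ts_t^2/\eta$, so their values $s_t$ sum to at most $\eta T+2D\ell/\eta=3\sqrt{D\ell T}$. The total is at most

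$$2D\ell+\bar Q+6\beta\sqrt{D\ell T}=2D\ell+\bar Q+6D\ell(\sqrt T+\bar Q).\qquad\square$$

### 5.3 Proof of Theorem 1

The running time was bounded in Sect. 3.1. If $\gamma=1$, the regret bound follows from $R_T\le T$. Otherwise Lemmas 5 and 6 give, with probability at least $1-5\delta$,

$$R_T=O\big(\gamma T+D\ell\sqrt T+KD^3\ell^5/\gamma\big).$$

Substituting $\gamma$ proves the theorem. $\square$

### 5.4 Proof of Theorem 2

Put

$$J=\lfloor D/3\rfloor,\qquad k=\lfloor(K-1)/2\rfloor\ge4,\qquad N=\big\lfloor\sqrt{T/(Jk)}\big\rfloor\ge16.$$

Instances are uniform pairs $(b,n)$, with a block $b\le J$ and a position $n\le N$. Each is presented $n_0=T/(JN)\ge Nk$ times in expectation.

*The model.* Block $b$ has parameters $\theta_b\in\mathbb R^2$ and $\theta_b'\in\mathbb R$. Let $c_1,\dots,c_N$ be equally spaced unit vectors in the plane. On instance $(b,n)$, let $a$ be the number

$$\frac{\sqrt D\,c_n^\top\theta_b-\cos(2\pi/N)}{1-\cos(2\pi/N)}$$

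clipped to $[0,1]$. Let $\sigma\in\mathbb R^k$ be the sparsemax of the scores $2jz-j^2$, $j=1,\dots,k$, where $z=k\sqrt D\,\theta_b'$.

There is one *default* label, of probability $1/3$. There are $k$ *filler* labels, each of probability $2(1-a)/(3k)$, and $k$ *hidden* labels, of probabilities $2a\sigma_j/3$. Any remaining label has probability zero. Both $a$ and $1-a$ are positive parts of concave functions, so (A1) holds. Assumption (A2) holds with $G=O(\sqrt D(N^2+k^3))=O(T^4)$.

*The prior.* Choose the blocks independently. With probability $1/2$ a block is *null*: its parameters are zero, so $a=0$ at all positions. Otherwise draw $(n,j)$ uniformly, and set $\theta_b=c_n/\sqrt D$ and $\theta_b'=j/(k\sqrt D)$. Then hidden label $j$ has probability $2/3$ at position $n$, and $a=0$ at the other positions. The whole parameter has squared norm at most $2J/D\le1$, and the margin is always at least $1/6$.

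*The regret in one block.* Fix $b$ and the parameters of all other blocks. Let $V$ be the expected number of non-default predictions in block $b$ when it is null. If $V\ge Nk/8$, the expected regret in the null block is at least $Nk/48$.

Suppose $V<Nk/8$. Couple the null run with the run for an independent uniform $(n,j)$. Use the same instances, the same randomness for the learner, and the same labels, except that a filler label at $(b,n)$ is replaced by hidden label $j$.

The feedback can first differ only when the null run, at $(b,n)$, predicts hidden label $j$ or correctly predicts a filler. A filler prediction is correct with probability at most $1/k$. Averaging over $(n,j)$, the runs separate with probability at most $V/(Nk)\le1/8$.

By Chebyshev's inequality, $(b,n)$ appears fewer than $3n_0/4$ times with probability at most $16/n_0\le1/4$. By Markov's inequality, the null run makes more than $n_0/4$ non-default predictions there with probability at most $4V/(Nn_0)\le1/32$.

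So with probability at least $1/2$, the second run predicts the default at $(b,n)$ at least $n_0/2$ times. Each such prediction costs $1/3$. Its expected regret in the block is at least $n_0/12\ge Nk/12$.

In both cases the block contributes at least $Nk/96$ under the prior. The total is at least $JNk/96=\Omega(\sqrt{DKT})$, and some $u$ attains the average. $\square$

### 5.5 Proof of Theorem 3

Write $\hat P_t=f(x_t,\theta_t)$, and define

$$a_{t,i}=\nabla\log f_i(x_t,\theta_t)^\top(u-\theta_t),\qquad r_{t,i}=\log(P_{t,i}/\hat P_{t,i}).$$

Both lie in $[-\Gamma,\Gamma]$, and concavity gives $a_{t,i}\ge r_{t,i}$. Put $\mu_t=\sum_iP_{t,i}a_{t,i}\ge\mathrm{KL}(P_t\|\hat P_t)$.

*The approximation error.* We have $L_{t,i}(u)=\hat P_{t,i}(1+a_{t,i})$, and these numbers sum to one because $\sum_i\nabla f_i=0$. Also

$$P_{t,i}-L_{t,i}(u)\le\hat P_{t,i}(e^{r_{t,i}}-1-r_{t,i}).$$

For all real $r$,

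$$0\le e^r-1-r\le(1+|r|)(1-e^r+re^r).$$

For $r\ge0$ compare power series. For $r=-x<0$ the upper bound is equivalent to $1+x+x^2/2\le e^x$. Summing positive parts yields

$$q_t\le2(1+\Gamma)\mathrm{KL}(P_t\|\hat P_t)\le4\Gamma\mu_t.\tag{9}$$

*The Newton steps.* Let $a_t=a_{t,y_t}$ for $t\in E$, and $a_t=0$ otherwise. Let $S_t$ be the matrix after round $t$. Since projection does not increase the distance to $u$, for $t\in E$,

$$\|\theta_{t+1}-u\|_{S_t}^2\le\|\theta_t-u\|_{S_{t-1}}^2+a_t^2-2a_t/\kappa+\|g_t\|^2_{S_t^{-1}}/\kappa^2.$$

Moreover $\sum_{t\in E}\|g_t\|^2_{S_t^{-1}}\le\log(\det S_T/\det S_0)\le D\log(1+T)$. With $X_t=\kappa a_t-\kappa^2a_t^2/2$, summing gives

$$\sum_tX_t\le\tfrac12\big(\kappa^2\Gamma^2+D\log(1+T)\big)=O(D\ell).\tag{10}$$

*Concentration.* The inequality $e^{-r}-1+r\ge r^2/(2+|r|)$ gives $\sum_iP_{t,i}r_{t,i}^2\le3\Gamma\sum_iP_{t,i}r_{t,i}$. Since $0\le a_{t,i}-r_{t,i}\le2\Gamma$,

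$$\sum_iP_{t,i}a_{t,i}^2\le2\sum_iP_{t,i}r_{t,i}^2+4\Gamma\sum_iP_{t,i}(a_{t,i}-r_{t,i})\le6\Gamma\mu_t.$$

As $|\kappa a_t|\le1/24$, we have $e^{-X_t}\le1-\kappa a_t+2\kappa^2a_t^2$. So the conditional expectation of $e^{-X_t}$ is at most $1-\gamma\kappa\mu_t/(2K)$. Apply Markov's inequality to the resulting supermartingale, and use (10). With probability $1-\delta$,

$$\sum_t\mu_t\le\frac{2K}{\gamma\kappa}\Big(\sum_tX_t+\log\frac1\delta\Big)=O(\Gamma KD\ell/\gamma).$$

By (9), $Q_T\le\bar Q$ when $C_1$ is large enough. Also $\|\phi_{t,i}\|\le\Gamma/2$, so Lemma 6 applies and gives

$$R_T=O\big(\gamma T+D\ell\sqrt T+\Gamma^2KD^2\ell^2/\gamma\big).$$

Substitute $\gamma$, or use $R_T\le T$ if $\gamma=1$. $\square$

## 6 Conclusions and open problems

Efficient $\sqrt T$ regret against the Bayes classifier does not require linear label probabilities. It holds for every Lipschitz model with a concave log-likelihood. Concavity and normalization together make such a model affine to second order, so about $\sqrt T$ exploratory rounds suffice to reduce it to a linear bandit problem with small cumulative error.

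Three questions remain. First, Theorems 1 and 2 differ by a factor $D$, and we do not know whether a polynomial-time algorithm can reach $\sqrt{DKT}$ on the whole class. Second, the sampler in Theorem 1 has a high polynomial cost, while the faster algorithm of Theorem 3 pays linearly for the gradient bound. A fast algorithm with logarithmic dependence on this bound would be useful. Third, the link function is assumed known. When part of it must also be learned, as with the covariance of a probit model, the log-likelihood is in general no longer concave and our analysis does not apply.

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *NIPS 2011*.

Amani, S., & Thrampoulidis, C. (2021). UCB-based algorithms for multinomial logistic regression bandits. In *NeurIPS 2021*.

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 48–77.

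Beygelzimer, A., Orabona, F., & Zhang, C. (2017). Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. In *ICML 2017*.

Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., & Zhang, C. (2019). Bandit multiclass linear classification: efficient algorithms for the separable case. In *ICML 2019*.

Crammer, K., & Gentile, C. (2013). Multiclass classification with bandit feedback using adaptive regularization. *Machine Learning*, 90, 347–383.

Dyer, M., Frieze, A., & Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38, 1–17.

Erez, L., Cohen, A., Koren, T., Mansour, Y., & Moran, S. (2024). The real price of bandit information in multiclass classification. In *COLT 2024*.

Erez, L., Chen, F., Cohen, A., Koren, T., Mansour, Y., Moran, S., & Rakhlin, A. (2026). The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645.

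Filippi, S., Cappé, O., Garivier, A., & Szepesvári, C. (2010). Parametric bandits: the generalized linear case. In *NIPS 2010*.

Foster, D. J., Kale, S., Luo, H., Mohri, M., & Sridharan, K. (2018). Logistic regression: the importance of being improper. In *COLT 2018*.

Foster, D. J., & Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. In *ICML 2020*.

García-Fernández, Á. F., Svensson, L., Morelande, M. R., & Särkkä, S. (2015). Posterior linearization filter: principles and implementation using sigma points. *IEEE Transactions on Signal Processing*, 63, 5561–5573.

Gentile, C., & Orabona, F. (2014). On multilabel classification and ranking with bandit feedback. *Journal of Machine Learning Research*, 15, 2451–2487.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Hazan, E., Agarwal, A., & Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 169–192.

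Hazan, E., & Kale, S. (2011). Newtron: an efficient bandit algorithm for online multiclass prediction. In *NIPS 2011*.

He, J., Zhou, D., Zhang, T., & Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In *NeurIPS 2022*.

Kakade, S., Shalev-Shwartz, S., & Tewari, A. (2008). Efficient bandit algorithms for online multiclass prediction. In *ICML 2008*.

Liu, C., & Wang, Y.-X. (2023). Global optimization with parametric function approximation. In *ICML 2023*.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 307–358.

Martins, A. F. T., & Astudillo, R. F. (2016). From softmax to sparsemax: a sparse model of attention and multi-label classification. In *ICML 2016*.

*Online graph classification with one-bit feedback: a graph convolutional bandit approach* (2026). arXiv:2612.30104.

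Peters, B., Niculae, V., & Martins, A. F. T. (2019). Sparse sequence-to-sequence models. In *ACL 2019*.

Pollard, D. (1997). Another look at differentiability in quadratic mean. In *Festschrift for Lucien Le Cam*. Springer.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

van der Hoeven, D. (2020). Exploiting the surrogate gap in online multiclass classification. In *NeurIPS 2020*.

Walker, S., & Hjort, N. L. (2001). On Bayesian consistency. *Journal of the Royal Statistical Society B*, 63, 811–821.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2180–2210.
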